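# A direct computation of the Lipschitz and lower Lipschitz moduli of linear inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, Gisbert, Henrion and Parra showed that the Lipschitz modulus and two Lipschitz lower semicontinuity moduli of the feasible set mapping of a linear inequality system coincide, and gave their value. Their theorem assumes bounded left-hand side coefficients. It covers full perturbations, right-hand side perturbations and, away from the origin, left-hand side perturbations. We give a short self-contained proof that treats the three settings at once and needs no boundedness. It consists of one separation, one convex combination and one explicit perturbation. We also recover their results at the origin and, for bounded left-hand side coefficients, settle the case they left open.

*Keywords:* Variational analysis; Lipschitz lower semicontinuity; Aubin property; Feasible set mapping; Strong Slater point

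## 1. Introduction

We study how fast the solutions of a system

$$\{a_t'x\le b_t,\ t\in T\}\tag{1}$$

can move when its data are perturbed. Here $x,a_t\in\mathbb R^n$, $b_t\in\mathbb R$, the prime denotes transposition, and $T$ is any nonempty set. Perturbations are called *full*, *right-hand side* (RHS) or *left-hand side* (LHS) according to whether they affect both $a=(a_t)_{t\in T}$ and $b=(b_t)_{t\in T}$, only $b$, or only $a$.

For bounded LHS coefficients, Cánovas, Gómez-Senent and Parra [3, Theorem 1] computed the Lipschitz modulus of the feasible set mapping under full perturbations. Their formula was transferred to the Hausdorff metric in [1]. The main result of Cánovas, Gisbert, Henrion and Parra [2, Theorems 4–6] gives the formula in all three settings, at nonzero points in the LHS case. It also shows that two a priori smaller moduli, which measure Lipschitz lower semicontinuity, have the same value.

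In [2], the upper estimates come from [3, Theorem 1], the equivalence between the Aubin property and metric regularity, and three formulae for distances to inverse images. The lower estimates are obtained separately in each setting. They use the modulus of a single inequality, the extended Farkas lemma and a characterization of stable consistency.

Other approaches exist for RHS perturbations, where the mapping has a convex graph. Cánovas, López, Mordukhovich and Parra [4, Theorem 10] obtained the RHS Lipschitz modulus in reflexive spaces without boundedness. They use coderivatives, a dual formula for the distance to the feasible set, and a compactness argument along perturbed systems. Ioffe [5] treated convex systems through regularity theory; see [6, Section 7.2.3] for exact regularity rates of mappings with convex graph. Under full or LHS perturbations the graph is in general not convex.

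We prove the main result of [2], including the formula from [3], without these tools and without boundedness. The only result we invoke is the separation theorem in $\mathbb R^{n+1}$. It is applied once, to the nominal system, and produces a strong Slater point. Moving towards this one point restores feasibility for every nearby system at an almost optimal rate. Thus no dual description of perturbed systems, and no limit of multipliers, is needed. A single explicit perturbation shows that the rate cannot be improved.

The ingredients have known sources. Moving towards a Slater point is Robinson's device [7]. Lemma 1 below is a form of the classical duality between steepest descent and subgradients of least norm. Perturbations that are constant in $t$ are used in [2,4,5], and the LHS part of ours occurs in the proof of [2, Theorem 6]. Our contribution is the observation that, with a suitable choice of the Slater point, these elementary estimates already match in all three settings.

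Section 2 and Section 3 contain the whole proof. Section 4, which is not needed for the main result, deals with the exceptional case of LHS perturbations at the origin.

## 2. Basic concepts and preliminary results

### 2.1. Lipschitz properties and their moduli

Let $\mathcal G:Y\rightrightarrows\mathbb R^n$ be a multifunction on an (extended) metric space, and let $\bar x\in\mathcal G(\bar y)$. Consider the inequality

$$d(x,\mathcal G(y))\le\kappa\,d(y,\tilde y).\tag{2}$$

**Definition 1** (see [2]). Each of the following moduli is the infimum of all $\kappa>0$ such that (2) holds in the stated range:

- $\operatorname{lip}\mathcal G(\bar y,\bar x)$: for all $y,\tilde y$ near $\bar y$ and all $x\in\mathcal G(\tilde y)$ near $\bar x$;
- $\operatorname{liplsc}^*\mathcal G(\bar y,\bar x)$: for $\tilde y=\bar y$, all $y$ near $\bar y$ and all $x\in\mathcal G(\bar y)$ near $\bar x$;
- $\operatorname{liplsc}\mathcal G(\bar y,\bar x)$: for $\tilde y=\bar y$, $x=\bar x$ and all $y$ near $\bar y$.

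We use the conventions $\inf\emptyset=\infty$, $c/\infty=0$, and $c/0=\infty$ for $c>0$. Finiteness of the three moduli defines, respectively, the *Aubin property*, *Lipschitz lower semicontinuity-star* and *Lipschitz lower semicontinuity*. Since the ranges are nested,

$$\operatorname{liplsc}\mathcal G(\bar y,\bar x)\le\operatorname{liplsc}^*\mathcal G(\bar y,\bar x)\le\operatorname{lip}\mathcal G(\bar y,\bar x).\tag{3}$$

### 2.2. Perturbation settings and a preparatory lemma

Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. For systems $\sigma=(a,b)$ and $\tilde\sigma=(\tilde a,\tilde b)$, put

$$d(\sigma,\tilde\sigma):=\sup_{t\in T}\max\{\|a_t-\tilde a_t\|_*,\,|b_t-\tilde b_t|\},$$

$$f_\sigma(x):=\sup_{t\in T}(a_t'x-b_t),\qquad \mathcal F(\sigma):=\{x\mid f_\sigma(x)\le0\}.$$

The function $f_\sigma:\mathbb R^n\to(-\infty,\infty]$ is convex. The *strong Slater constraint qualification* (SSCQ) holds at $\sigma$ if $f_\sigma(z)<0$ for some $z$, called a strong Slater point.

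Fix a nominal system $\bar\sigma=(\bar a,\bar b)$ and a point $\bar x\in\mathcal F(\bar\sigma)$. We encode full, RHS and LHS perturbations by

$$(\alpha,\beta)=(1,1),\quad(0,1),\quad(1,0),$$

respectively, and set $\omega(x):=\alpha\|x\|+\beta$. Let $Y$ be the set of all systems, subject to $a=\bar a$ if $\alpha=0$ and to $b=\bar b$ if $\beta=0$. From now on $\mathcal G$ is the restriction of $\mathcal F$ to $Y$. In the three settings it is the mapping denoted in [2] by $\mathcal F$, $\mathcal F_{\bar a}$ and $\mathcal F_{\bar b}$.

For $\sigma,\tilde\sigma\in Y$ at finite distance, comparing the inequalities index by index gives

$$f_\sigma(x)\le f_{\tilde\sigma}(x)+\omega(x)\,d(\sigma,\tilde\sigma)\qquad\forall x\in\mathbb R^n.\tag{4}$$

The formula for the moduli involves the closed convex sets

$$K:=\operatorname{cl}\operatorname{conv}\{(\bar a_t,\bar b_t),\ t\in T\},\qquad C_{\bar x}:=\{u\in\mathbb R^n\mid(u,u'\bar x)\in K\},$$

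and the distance

$$\delta:=d_*(0_n,C_{\bar x})=\inf\{\|u\|_*\mid u\in C_{\bar x}\}\in[0,\infty].$$

A linear function has the same supremum over a set and over its closed convex hull. Hence $f_{\bar\sigma}(x)=\sup_{(u,v)\in K}(u'x-v)$, and in particular

$$f_{\bar\sigma}(x)\ge u'(x-\bar x)\qquad\forall u\in C_{\bar x},\ \forall x\in\mathbb R^n.\tag{5}$$

We use the separation theorem in the following form [8, Corollary 11.4.2]. If $K,D\subset\mathbb R^{n+1}$ are disjoint nonempty convex sets, with $K$ closed and $D$ compact, then $\sup_K\ell<\min_D\ell$ for some linear function $\ell$.

**Lemma 1.** *If $0<\gamma<\delta$, then there is $z\in\mathbb R^n$ with $f_{\bar\sigma}(z)<-\gamma\|z-\bar x\|$.*

**Proof.** Since $\gamma<\delta$, the compact convex set $D:=\{(u,u'\bar x)\mid\|u\|_*\le\gamma\}$ does not meet $K$. Every linear function on $\mathbb R^{n+1}$ can be written as $\ell(u,v)=u'h+\lambda(u'\bar x-v)$, and then $\min_D\ell=-\gamma\|h\|$. Separation therefore gives $h\in\mathbb R^n$ and $\lambda\in\mathbb R$ with

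$$\sup_{(u,v)\in K}\big(u'h+\lambda(u'\bar x-v)\big)<-\gamma\|h\|.$$

As $\bar x$ is feasible, $u'\bar x-v\le0$ on $K$, so the inequality persists when $\lambda$ is increased. We may thus assume $\lambda>0$. Dividing by $\lambda$ gives the claim with $z:=\bar x+h/\lambda$. □

If $\delta=0$, then $0_n\in C_{\bar x}$, and (5) gives $f_{\bar\sigma}\ge0$. Together with Lemma 1, this shows that, for any feasible $\bar x$,

$$\delta>0\iff\text{SSCQ holds at }\bar\sigma.\tag{6}$$

## 3. The moduli under full, RHS and LHS perturbations

The following theorem contains [2, Theorems 4, 5, 6 and 7(ii)]. The set $\{\bar a_t,\ t\in T\}$ need not be bounded.

**Theorem 1.** *Let $\bar x\in\mathcal F(\bar\sigma)$. In the LHS setting, assume that $\bar x\ne0_n$ or that SSCQ holds at $\bar\sigma$. Then*

$$\operatorname{liplsc}\mathcal G(\bar\sigma,\bar x)=\operatorname{liplsc}^*\mathcal G(\bar\sigma,\bar x)=\operatorname{lip}\mathcal G(\bar\sigma,\bar x)=\frac{\omega(\bar x)}{d_*(0_n,C_{\bar x})},$$

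*where $\omega(\bar x)$ equals $\|\bar x\|+1$, $1$ and $\|\bar x\|$ under full, RHS and LHS perturbations, respectively. If $T$ is finite, then $C_{\bar x}=\operatorname{conv}\{\bar a_t\mid\bar a_t'\bar x=\bar b_t\}$.*

**Proof.** By the hypothesis and (6), $\omega(\bar x)$ and $\delta$ are not both zero. In view of (3), two estimates suffice.

*Upper estimate: $\operatorname{lip}\mathcal G(\bar\sigma,\bar x)\le\omega(\bar x)/\delta$.* We may assume $\delta>0$. Fix $0<\gamma<\delta$ and take $z$ from Lemma 1. By (4), applied at the fixed point $z$, the strict inequality

$$\rho:=-f_\sigma(z)>\gamma\|z-x\|$$

holds for all $(\sigma,x)\in Y\times\mathbb R^n$ near $(\bar\sigma,\bar x)$.

Take such a pair, and suppose that $x\in\mathcal G(\tilde\sigma)$ with $d(\sigma,\tilde\sigma)<\infty$. By (4) again, $f_\sigma(x)\le r:=\omega(x)\,d(\sigma,\tilde\sigma)$. Convexity gives

$$f_\sigma\Big(\frac{\rho x+rz}{\rho+r}\Big)\le\frac{\rho r-r\rho}{\rho+r}=0,$$

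and therefore

$$d(x,\mathcal G(\sigma))\le\frac{r\,\|z-x\|}{\rho+r}\le\frac r\gamma=\frac{\omega(x)}{\gamma}\,d(\sigma,\tilde\sigma).$$

Since $\omega$ is continuous, $\operatorname{lip}\mathcal G(\bar\sigma,\bar x)\le\omega(\bar x)/\gamma$. Now let $\gamma\uparrow\delta$.

*Lower estimate: $\operatorname{liplsc}\mathcal G(\bar\sigma,\bar x)\ge\omega(\bar x)/\delta$.* We may assume $\delta<\infty$. Choose $u\in C_{\bar x}$ with $\|u\|_*=\delta$, and $p$ with $\|p\|_*=1$ and $p'\bar x=\|\bar x\|$. For $\varepsilon>0$, the system

$$\sigma^\varepsilon:=(\bar a_t+\varepsilon\alpha p,\ \bar b_t-\varepsilon\beta)_{t\in T}$$

belongs to $Y$ and satisfies $d(\sigma^\varepsilon,\bar\sigma)=\varepsilon$. For every $x\in\mathcal G(\sigma^\varepsilon)$, (5) gives

$$\begin{aligned}0\ \ge\ f_{\bar\sigma}(x)+\varepsilon(\alpha p'x+\beta)\ &\ge\ (u+\varepsilon\alpha p)'(x-\bar x)+\varepsilon\omega(\bar x)\\&\ge\ -(\delta+\varepsilon)\|x-\bar x\|+\varepsilon\omega(\bar x).\end{aligned}$$

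Hence

$$d(\bar x,\mathcal G(\sigma^\varepsilon))\ge\frac{\omega(\bar x)}{\delta+\varepsilon}\,d(\sigma^\varepsilon,\bar\sigma),$$

which also holds when $\mathcal G(\sigma^\varepsilon)=\emptyset$. Now let $\varepsilon\downarrow0$.

Finally, if $T$ is finite, then $K$ consists of the convex combinations $(u,v)$ of the points $(\bar a_t,\bar b_t)$. All slacks $\bar b_t-\bar a_t'\bar x$ are nonnegative, so $v=u'\bar x$ exactly when the combination uses only indices with zero slack. □

## 4. LHS perturbations at the origin

One case lies outside Theorem 1. Throughout this section we assume that

$$\text{only the LHS is perturbed,}\quad\bar x=0_n\in\mathcal F(\bar\sigma),\quad\text{and SSCQ fails at }\bar\sigma.\tag{7}$$

Then $\bar b_t\ge0$ for all $t$, and $0_n\in C:=C_{0_n}$ by (6). Applying Theorem 1 and (6) with other nominal data, we obtain, for every $\sigma\in Y$,

$$\text{SSCQ fails at }\sigma\ \text{ and }\ 0_n\ne x\in\mathcal G(\sigma)\quad\Longrightarrow\quad\operatorname{liplsc}\mathcal G(\sigma,x)=\infty.\tag{8}$$

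A convex set has a nonzero normal at each of its boundary points [8, Corollary 11.6.1]. So, if $0_n\notin\operatorname{int}C$, there is $h$ with

$$\|h\|=1,\qquad u'h\le0\quad\forall u\in C.\tag{9}$$

We first recover the remaining parts of [2, Theorem 7], again without boundedness.

**Theorem 2.** *Assume (7). Then:*

*(i) $\operatorname{liplsc}\mathcal G(\bar\sigma,0_n)=0$.*

*(ii) If $\mathcal F(\bar\sigma)\ne\{0_n\}$, then $\operatorname{liplsc}^*\mathcal G(\bar\sigma,0_n)=\operatorname{lip}\mathcal G(\bar\sigma,0_n)=\infty$.*

*(iii) If $\mathcal F(\bar\sigma)=\{0_n\}$, then $\operatorname{liplsc}^*\mathcal G(\bar\sigma,0_n)=0$.*

*(iv) If $0_n\in\operatorname{int}C$, then $\operatorname{lip}\mathcal G(\bar\sigma,0_n)=0$. This applies whenever $T$ is finite and $\mathcal F(\bar\sigma)=\{0_n\}$.*

**Proof.** Statements (i) and (iii) hold because $0_n\in\mathcal G(\sigma)$ for all $\sigma\in Y$.

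(ii) The convex set $\mathcal F(\bar\sigma)$ contains points $x\ne0_n$ arbitrarily close to $0_n$. If $\operatorname{liplsc}^*\mathcal G(\bar\sigma,0_n)$ were finite, then $\operatorname{liplsc}\mathcal G(\bar\sigma,x)$ would be finite for all such $x$ close enough to $0_n$. This contradicts (8). Now apply (3).

(iv) Choose $m>0$ with $\{u\mid\|u\|_*\le m\}\subset C$. If $d(\sigma,\bar\sigma)<m$ and $x\in\mathcal G(\sigma)$, then (5) and (4) give

$$m\|x\|\le f_{\bar\sigma}(x)\le\|x\|\,d(\sigma,\bar\sigma),$$

so $x=0_n$. Thus $\mathcal G$ is constant near $\bar\sigma$, and its Lipschitz modulus is zero.

Suppose now that $T$ is finite and $0_n\notin\operatorname{int}C$, and take $h$ as in (9). If $\bar b_t=0$, then $\bar a_t\in C$, so $\bar a_t'h\le0$. The other indices have $\bar b_t>0$. Hence $sh\in\mathcal F(\bar\sigma)$ for small $s>0$, and $\mathcal F(\bar\sigma)\ne\{0_n\}$. □

When $T$ is infinite and $\mathcal F(\bar\sigma)=\{0_n\}$, the value of $\operatorname{lip}\mathcal G(\bar\sigma,0_n)$ is posed as an open problem in [2, Section 5]. Under the boundedness assumption of that paper, Theorem 2(iv) and the next result determine it.

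**Proposition 1.** *Assume (7), and let $\{\bar a_t,\ t\in T\}$ be bounded. If $0_n\notin\operatorname{int}C$, then $\operatorname{lip}\mathcal G(\bar\sigma,0_n)=\infty$.*

**Proof.** Take $h$ as in (9) and $p$ with $\|p\|_*=p'h=1$. Put $c_t:=\max\{\bar a_t'h,0\}$. For every $\varepsilon>0$ there is $L_\varepsilon>0$ such that

$$c_t\le\varepsilon+L_\varepsilon\bar b_t\qquad\forall t\in T.\tag{10}$$

Otherwise there would be indices $t_k$ with $c_{t_k}>\varepsilon+k\bar b_{t_k}$. By boundedness, $\bar b_{t_k}\to0$ and $(\bar a_{t_k})$ has a cluster point $u$. Then $u\in C$ and $u'h\ge\varepsilon$, contrary to (9).

Define $a_t^\varepsilon:=\bar a_t-\min\{c_t,\varepsilon\}\,p$ and $\tau^\varepsilon:=(a^\varepsilon,\bar b)$. Then $d(\tau^\varepsilon,\bar\sigma)\le\varepsilon$ and

$$(a_t^\varepsilon)'h\le\max\{c_t-\varepsilon,0\}\le L_\varepsilon\bar b_t.$$

Hence $sh\in\mathcal G(\tau^\varepsilon)$ for $0<s\le1/L_\varepsilon$.

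Since $0_n\in C$, there are finite convex combinations with $\sum_t\lambda_t^k(\bar a_t,\bar b_t)\to0_{n+1}$ as $k\to\infty$. As (10) holds for every $\varepsilon>0$, we get $\sum_t\lambda_t^kc_t\to0$. Therefore $\sum_t\lambda_t^k(a_t^\varepsilon,\bar b_t)\to0_{n+1}$ for each fixed $\varepsilon$. This gives $f_{\tau^\varepsilon}\ge0$, so SSCQ fails at $\tau^\varepsilon$.

By (8), $\operatorname{liplsc}\mathcal G$ is infinite at the points $(\tau^\varepsilon,sh)$, which come arbitrarily close to $(\bar\sigma,0_n)$. The Aubin property at $(\bar\sigma,0_n)$ would make it finite at all nearby points of the graph. Hence that property fails. □

**Example 1.** Let $q>1$ and consider the system $\{tx\le|t|^q,\ t\in[-1,1]\}$ in $\mathbb R$. Here $C=\{0\}$, so Proposition 1 gives $\operatorname{lip}\mathcal G(\bar\sigma,0)=\infty$. This corrects the finite values stated for $q\ge2$ in [2, Example 4], whose estimates compare perturbed systems only with the nominal one.

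For a direct check, let $0<\varepsilon<1$ and put

$$\tilde a_t:=t-\min\{\max\{t,0\},\varepsilon\},\qquad a_t:=\tilde a_t+\varepsilon^q.$$

The point $\varepsilon^{q-1}$ is feasible for $(\tilde a,\bar b)$, while the inequality of $(a,\bar b)$ with $t=0$ forces $x\le0$. The two systems are at distance $\varepsilon^q$ from each other and tend to $\bar\sigma$ as $\varepsilon\downarrow0$. Thus (2) requires $\kappa\ge1/\varepsilon$.

## 5. Conclusions

The table collects the values of the moduli at $(\bar\sigma,\bar x)$. Recall that $\delta=d_*(0_n,C_{\bar x})$ is positive exactly when SSCQ holds.

| Setting | $\operatorname{liplsc}$ | $\operatorname{liplsc}^*$ | $\operatorname{lip}$ |
|---|---|---|---|
| Full | $(\Vert\bar x\Vert+1)/\delta$ | $(\Vert\bar x\Vert+1)/\delta$ | $(\Vert\bar x\Vert+1)/\delta$ |
| RHS | $1/\delta$ | $1/\delta$ | $1/\delta$ |
| LHS, with $\bar x\ne0_n$ or $\delta>0$ | $\Vert\bar x\Vert/\delta$ | $\Vert\bar x\Vert/\delta$ | $\Vert\bar x\Vert/\delta$ |
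| (7), $\mathcal F(\bar\sigma)\ne\{0_n\}$ | $0$ | $\infty$ | $\infty$ |
| (7), $\mathcal F(\bar\sigma)=\{0_n\}$, $0_n\in\operatorname{int}C$ | $0$ | $0$ | $0$ |
| (7), $\mathcal F(\bar\sigma)=\{0_n\}$, $0_n\notin\operatorname{int}C$ | $0$ | $0$ | $\infty$ (†) |

The first three rows are Theorem 1. They differ only in the factor $\omega(\bar x)$, which by (4) measures the effect of a perturbation on the residual at $\bar x$. Boundedness of $\{\bar a_t,\ t\in T\}$ is assumed only for the entry (†), and we make no claim about that entry for unbounded coefficients.
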